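# FREEZE: Radial Reconfiguration from Two-Node Condensations, and the Exact Trade-off between Overload and Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a multi-source distribution network can be reconfigured well whenever each of its two-node condensations can. Such a condensation shrinks two complementary connected regions to single nodes and leaves a bundle of parallel lines, called a bond. We prove that the answer is yes for arbitrary convex line budgets, capacities included, when the choice of configuration may be random.

This determines the price of radiality on every graph. If the largest bond has $k$ lines, any meshed flow can be made radial with line flows growing by a factor at most $\alpha\ge k$ and $p$-th power loss growing by a factor at most
$$\max_{0\le j<k}\ \frac{(k-j)^{p-1}}{(1-j/\alpha)^{p}}.$$
No graph admits a smaller factor. For quadratic loss we obtain a deterministic polynomial-time algorithm whose ratio is never worse than the two known for general graphs, can be smaller by a factor linear in the network size, and also covers capacities. Its guarantees are asymptotically optimal unless P = NP. Finally, for $p\ge2$ and no capacities, a random walk attains the optimal factor without knowing the loads.

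## 1. Introduction

Power, gas and water distribution systems are built with loops and often operated without them. Deciding which lines to open is the radial reconfiguration problem [2]. Each opened line pushes its flow onto the others, which raises the loss and may exceed a capacity.

The FORWARD algorithm of Vendrell Gallart, Bent and Kia [1] guards against this with a look-ahead step, Net-Concad, which shrinks connected regions to super nodes. The algorithm then favours lines that can carry the demand of a super node.

This step suggests a question that, to our knowledge, has not been asked. Condense the network all the way, to one connected super source and one connected super sink. Only a bundle of parallel lines remains, and reconfiguring it means picking one line. *If every such bundle can be reconfigured well, can the network?* The difficulty is that there may be exponentially many overlapping bundles, and one forest must serve them all.

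We answer the question with an algorithm called FREEZE. Consider a network with $n$ nodes and $m$ lines. Let $k$ be the size of its largest bond, and let $\kappa\le\min\{k,n-1\}$ be the size of the largest forest contained in a bond. Our contributions are as follows.

- We prove that if every two-node condensation can meet given convex line budgets in expectation, then so can the network (Theorem 2).
- We determine, for every graph and every loss exponent $p\ge1$, the exact worst-case trade-off between overload and loss (Theorem 3). For quadratic loss it runs from overload $k$ with loss factor $k^2$ to overload $2k$ with loss factor $k$.
- We achieve the quadratic trade-off in polynomial time. Against the best *radial* configuration, $k$ improves to $\kappa$ (Theorem 4). Improving these guarantees by a constant factor is NP-hard (Theorem 1).
- We show that the random walk, which [1] uses as an analogy, is itself worst-case optimal for $p\ge2$ when there are no capacities (Theorem 5).

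*Related work:* The closest results concern quadratic loss without capacities. For one source, Gupta, Khodabakhsh, Mortagy and Nikolova [3] round the electrical flow to a tree with expected loss factor $m-n+2$. They also give an $n$-approximation and, for unit resistances, bounds based on suitable families of cuts. For many sources, Wallisch, Benigni, Hartmann and Kellerhals [4] give an $(n-1)$-approximation and prove $n^{1-\varepsilon}$-hardness. Our ratio $\kappa$ is at most $\min\{m-n+2,\,n-1\}$, and it can stay constant while both terms grow linearly. Further ratios are known for one source and uniform resistances [3, 4, 5], and we do not claim to improve those.

Rounding with bounded congestion has also been studied for confluent flows [6] and unsplittable flows [7, 8]. The former do not prescribe both the supplies and the demands, and the latter need not be supported on a forest.

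The paper [1] asserts both that finding a feasible configuration is NP-hard and that FORWARD always finds one in polynomial time. Both can hold only if P = NP. Theorem 1 strengthens the first assertion, which is why we allow overload. We reuse the Partition gadget of [1], but none of its theorems.

Theorem 2 is a radial counterpart of the sufficiency part of Gale's theorem [9]. Freezing tight cuts is familiar from lexicographically optimal flows [10]. Using a rounding procedure as a separation oracle follows [11]. Theorem 5 draws on ideas from volume sampling [12] and from the use of complex interpolation in $\ell_p$ subset selection [13].

## 2. Problem Setting

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes and $m$ edges. Node $v$ has net supply $b_v$. We write $b(S)=\sum_{v\in S}b_v$ and assume that $b(V)=0$ and that the total supply $B=\sum_v\max\{b_v,0\}$ is positive. Edge $e$ has a cost $C_e\ge0$ and a capacity $u_e\in(0,\infty]$. It gives two opposite arcs, which inherit these data.

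A *flow* assigns $x_a\ge0$ to each arc so that the net outflow at each node $v$ is $b_v$. Opposite flows are always cancelled, so at most one arc of an edge $e$ is used, and $x_e$ denotes the amount that $e$ carries.

**Definition 1** *(Radial flow, loss and overload):* A flow is *radial* if the edges with $x_e>0$ form a forest. For $p\ge1$, the *loss* of a flow is $L_p(x)=\sum_eC_ex_e^p$. Its *overload* is $\operatorname{ov}(x)=\max_e x_e/u_e$.

The exponent $p=2$ models resistive loss, and exponents near $3$ model friction in pipes. The problem of [1] is
$$\mathrm{OPT}=\min\{L_2(y):\ y\text{ is a radial flow},\ \operatorname{ov}(y)\le1\}.\tag{1}$$

**Assumption 1** *(Feasibility):* Problem (1) has a feasible solution.

We use this assumption only where it is stated.

## 3. Notations

For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$. Let $\delta^+(X)$ and $\delta^-(X)$ be the sets of arcs leaving and entering $X$.

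- A *side* is a set $S$ such that $S$ and $V\setminus S$ are nonempty and induce connected graphs. Then $\delta(S)$ is a *bond*.
- A *supply side* is a side with $b(S)>0$. Its *two-node condensation* is obtained by contracting $S$ and $V\setminus S$.
- $k$ is the largest size of a bond. The two sides of a bond contain at least $n-2$ edges, so $k\le m-n+2$.
- $\kappa$ is the largest number of edges of a forest contained in a bond.

Computing $k$ is NP-hard [14]. Our algorithms do not need to know $k$ or $\kappa$.

For an integer $q\ge1$ and $q\le\alpha\le\infty$, define
$$\rho_p(q,\alpha)=\max_{j\in\{0,\dots,q-1\}}\frac{(q-j)^{p-1}}{(1-j/\alpha)^p}.\tag{2}$$
This is nondecreasing in $q$, with $\rho_p(q,q)=q^p$ and $\rho_p(q,\infty)=q^{p-1}$. For $p=2$ and $i=q-j$, the fraction equals $\alpha^2i/(i+\alpha-q)^2$, which increases up to $i=\alpha-q$ and then decreases. Hence
$$\rho_2(q,\alpha)\le\frac{\alpha^2}{4(\alpha-q)}\quad(q<\alpha\le 2q),\qquad\quad \rho_2(q,\alpha)=q\quad(\alpha\ge2q).$$

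## 4. Hardness analysis and objective statement

We first establish what no efficient algorithm can do. The construction chains copies of the Partition gadget of [1] so that a bond meets at most two of them.

**Theorem 1** *(Limits of polynomial-time reconfiguration):* Fix $\varepsilon\in(0,1)$, and let $c>1$ be a fixed rational number or $\infty$. Unless P = NP, no polynomial-time algorithm that outputs a radial flow $y$ has either of the following guarantees:

(a) $\operatorname{ov}(y)\le(1-\varepsilon)k$;

(b) $\operatorname{ov}(y)\le ck$ and $L_2(y)\le(1-\varepsilon)\rho_2(k,ck)\,\mathrm{OPT}$.

This holds even for series-parallel instances that satisfy Assumption 1 and have $\kappa=k$ larger than any prescribed constant. Numbers are encoded in binary.

*Proof.* Take a Partition instance consisting of positive integers $d_1,\dots,d_r$ with sum $2D$. Let $q=Kr$ for a large constant integer $K\ge3$, and let $M=q+1$. Positive shares $s_1,\dots,s_q$ with sum $1$ will be chosen below. Build the following series-parallel network.

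1. A node $o$ with supply $1$ is joined to hubs $v_1,\dots,v_q$. The spoke $ov_i$ has capacity $s_i$.
2. For each $i<q$, group $i$ consists of $r$ nodes with demands $Md_1,\dots,Md_r$. Each is joined to $v_i$ and $v_{i+1}$ by edges of cost $0$ and infinite capacity.
3. The net supply of $v_i$ is $MD$ times the number of groups adjacent to it, minus $s_i$.

*Bonds.* Let $X$ be a side avoiding $o$. If $X$ contains no hub, it is a single node of degree two. Otherwise its hubs form an interval. A group node lies in $X$ if both its hubs do, and lies outside $X$ if neither does. So $\delta(X)$ consists of one spoke per hub of $X$, and $r$ edges for each of the at most two groups with exactly one hub in $X$. The maximum is attained by $v_2,\dots,v_{q-1}$ together with the groups between them, and that bond is a tree. Thus $\kappa=k=q+2r-2$.

*Yes-instances.* Use the partition to feed half of each group's demand from each of its hubs, and send $s_i$ along spoke $i$. This flow is radial and within capacity.

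*No-instances.* We claim that every radial flow puts at least $1$ on some spoke. Suppose first that every group has a node that uses both its edges. Then the used edges connect the hubs without passing through $o$. So exactly one spoke is used, and it carries $1$.

Otherwise, every node of some group $i$ uses exactly one edge. Let $I$ index the nodes of this group that are fed by $v_i$. Let $X$ consist of these nodes, the hubs $v_1,\dots,v_i$ and groups $1,\dots,i-1$. Then
$$b(X)=M\Big(D-\sum_{l\in I}d_l\Big)-\sum_{j\le i}s_j,$$
so $|b(X)|\ge M-1=q$. The only used edges of $\delta(X)$ are spokes, and the claim follows.

*Choice of shares.* For (a), take $s_i=1/q$. In a no-instance every radial flow has overload at least $q$, which exceeds $(1-\varepsilon)k$ for large $K$.

For (b) with $c=\infty$, take the same shares and unit spoke costs. In a yes-instance the algorithm returns loss at most $(1-\varepsilon)k/q<1$. This is impossible in a no-instance.

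For finite $c$, let $j$ attain the maximum in $\rho_2(k,ck)$. Since $\rho_2(k,ck)\ge k$, we have $k-j\ge(1-1/c)^2k$. Hence $q-j=(1-o(1))(k-j)>0$, where $o(1)$ refers to $K\to\infty$ and is uniform in $r$. Give $j$ spokes share $1/(ck+1)$ and cost $0$. Give the other spokes equal shares and cost $1$. In a yes-instance,
$$\mathrm{OPT}\le\frac{(1-j/(ck+1))^2}{q-j}=\frac{1+o(1)}{\rho_2(k,ck)},$$
so the algorithm returns overload at most $ck$ and loss below $1$. In a no-instance, the spoke carrying at least $1$ violates one of these two bounds.

In each case, running the algorithm up to its time bound and checking its output decides Partition. ∎

Our objective is to attain both guarantees with $\varepsilon=0$, on all graphs.

## 5. Graph condensation and the price of radiality

A *budget function* is a map $f:[0,\infty)\to[0,\infty]$ such that $f(0)=0$ and $f(\tau)/\tau$ is nondecreasing for $\tau>0$. Every nonnegative convex function with $f(0)=0$ qualifies. The value $\infty$ encodes a capacity or a forbidden direction. We use the conventions $1/0=\infty$ and $1/\infty=0$.

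Give every arc $a$ a budget function $f_a$. A random radial flow $Y$ *meets the budgets* if $\mathbb E f_a(Y_a)\le1$ for every arc $a$.

In the condensation of a supply side $S$, a radial flow puts all of $b(S)$ on one arc. Arc $a$ can be chosen with probability at most $1/f_a(b(S))$. So the condensation can meet the budgets exactly when
$$\sum_{a\in\delta^+(S)}\frac1{f_a(b(S))}\ge1.\tag{3}$$

**Theorem 2** *(Condensation principle):* If (3) holds for every supply side, then some random radial flow on $G$ meets the budgets.

The proof is given in Section 7. For $f_a(\tau)=\tau/u_a$, condition (3) is Gale's cut condition. To apply the theorem to nonlinear budgets, we only need an inequality about one bundle of lines.

**Lemma 1** *(Shares in a bundle):* Let $p\ge1$ and $q\le\alpha$. If at most $q$ nonnegative numbers $s_i$ have sum at least $1$, then
$$\rho_p(q,\alpha)\sum_{i:\,s_i\ge1/\alpha}s_i^p\ \ge\ 1.$$

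*Proof.* Pad the list with zeros to length $q$, and let $j$ of the numbers be below $1/\alpha$. Since $q\le\alpha$ and the sum is at least $1$, we have $j<q$. The other $q-j$ numbers have sum at least $1-j/\alpha$. By convexity, their $p$-th powers have sum at least $(1-j/\alpha)^p/(q-j)^{p-1}$. ∎

**Theorem 3** *(Exact price of radiality):* Let $G$ be any connected graph, let $p\ge1$ and $k\le\alpha\le\infty$, and put $\rho=\rho_p(k,\alpha)$.

(a) For every flow $x$ there is a random radial flow $Y$, using only arcs used by $x$, such that on every such arc
$$Y_a\le\alpha x_a\ \text{ with probability one},\qquad \mathbb E\,Y_a^p\le\rho\,x_a^p.$$
In particular, if $\operatorname{ov}(x)\le1$, then some radial flow $y$ has $\operatorname{ov}(y)\le\alpha$ and $L_p(y)\le\rho L_p(x)$.

(b) On the same graph $G$, the last statement fails for suitable $b,C,u,x$ if $\rho$ is replaced by any smaller number. Moreover, no overload below $k$ can be guaranteed. One source and one sink suffice in both cases.

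*Proof.* (a) For $\tau>0$, put $f_a(\tau)=\tau^p/(\rho x_a^p)$ if $x_a>0$ and $\tau\le\alpha x_a$, and put $f_a(\tau)=\infty$ otherwise. For a supply side $S$, the at most $k$ numbers $x_a/b(S)$ with $a\in\delta^+(S)$ have sum at least $1$. Lemma 1 applied to these numbers is exactly (3), so Theorem 2 applies.

(b) Take a side $S$ with $|\delta(S)|=k$. Place a unit source in $S$ and a unit sink outside it. Give the edges outside the bond cost $0$ and infinite capacity. Both sides are connected, so any positive shares with sum $1$ are the values on the bond of some flow $x$. Use these shares as the capacities of the bond edges.

A radial flow is now a source-sink path carrying $1$, so it puts $1$ on some bond edge. Equal shares therefore force overload $k$.

Next let $j$ attain the maximum in (2) for $q=k$, taking $j=0$ if $\alpha=\infty$. Give $j$ bond edges share $s<1/\alpha$ and cost $0$. Give the others equal shares and cost $1$. A radial flow with overload at most $\alpha$ cannot use the first $j$ edges, so its loss is at least $1$. On the other hand, $L_p(x)=(1-js)^p/(k-j)^{p-1}$ tends to $1/\rho$ as $s\uparrow1/\alpha$. ∎

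Overload $k$ on its own is elementary. In a spanning tree of maximum $x$-weight, each edge is heaviest in its fundamental bond, so it carries at most $kx_e$. That argument gives only the loss factor $k^p$ and may reverse flows. The content of Theorem 3 is the rest of the curve.

## 6. Algorithm Design

Decomposing a given flow into radial flows is not enough. Suppose two parallel lines carry $0.99$ and $0.01$. The decomposition then sometimes loads the second line with one hundred times its flow, although $k=2$. FREEZE first constructs a different flow, for which *every* decomposition is safe.

### 6.1 Routable capacities

A finite vector $t\ge0$ on the arcs is *routable* if some flow $z$ satisfies $z\le t$. The *slack* of a set $X$ is $\sigma(X)=t(\delta^+(X))-b(X)$, and $X$ is *tight* if $\sigma(X)=0$. Gale's theorem [9] states that $t$ is routable if and only if every set has nonnegative slack. One maximum-flow computation finds a set of minimum slack.

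**Lemma 2** *(Obstructions are sides):*

(a) If $t$ is not routable, a side of negative slack can be found in polynomial time.

(b) Let $t$ be routable and let $0\le h\le t_a$. In polynomial time one can lower $t_a$ to the least value in $[h,t_a]$ that keeps $t$ routable. If this value exceeds $h$, one also finds a side $S$ with $a\in\delta^+(S)$ that is tight after the change.

*Proof.* Let $\emptyset\ne X\subsetneq V$. For each component $H$ of $G[X]$ and each component $Q$ of $G-H$, form the set $V\setminus Q$. This is a side, because every component of $G-H$ has a neighbour in $H$. Its leaving arcs are the arcs from $H$ to $Q$, and these arc sets partition $\delta^+(X)$. Also $\sum_Qb(V\setminus Q)=-\sum_Qb(Q)=b(H)$ for each $H$. Hence $\sigma(X)$ is the sum of the slacks of these sides, which proves (a).

For (b), set $t_a=h$ and find a set $X$ of minimum slack. If $\sigma(X)\ge0$, we are done. Otherwise, every set of negative slack is left by $a$, since no other slack has changed. The least admissible value of $t_a$ is therefore $h-\sigma(X)$, and at this value $X$ is tight. The sides formed from $X$ then have nonnegative slacks with sum zero. So all of them are tight, and $a$ leaves one of them. ∎

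### 6.2 The procedure

The input includes *levels* $0<\tau_1<\dots<\tau_N$, which contain $b(S)$ for every supply side $S$. It also includes finite *allowances*
$$h_a(\tau_1)\ge\dots\ge h_a(\tau_N)\ge0,$$
and we set $h_a(\tau_{N+1})=0$. The allowance $h_a(\tau)$ is the mean flow that arc $a$ can afford if its flow never exceeds $\tau$. A supply side $S$ is *deficient* if
$$\sum_{a\in\delta^+(S)}h_a(b(S))<b(S).$$

**Algorithm 1: FREEZE**

1. Set $t_a\leftarrow h_a(\tau_1)$ for every arc, and set $R\leftarrow\emptyset$.
2. If $t$ is not routable, return a side of negative slack.
3. For each round $i=1,\dots,N$, and for each arc $a\notin R$ in turn:
   - Lower $t_a$ as far as routability allows, but not below $h_a(\tau_{i+1})$.
   - If $t_a>h_a(\tau_{i+1})$, let $S_a$ be the tight side given by Lemma 2(b). If $b(S_a)>\tau_i$, return $S_a$. Otherwise *freeze* $a$ by adding it to $R$.
4. Return $R$, $t$ and the sides $S_a$ for $a\in R$.

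## 7. Feasibility Analysis of FREEZE

**Lemma 3** *(Properties of the output):* A side returned in step 2 or step 3 is deficient. If step 4 is reached, the following hold.

(a) Every $a\in R$ satisfies $0<t_a\le h_a(b(S_a))$.

(b) The vector $t$ is itself a flow, with support $R$. In particular, $R$ contains no two opposite arcs.

(c) Every flow $y$ supported in $R$ satisfies $y_a\le b(S_a)$ for all $a\in R$. These flows form a polytope $P$ whose vertices are radial.

*Proof.* A side $S$ returned in step 2 has $b(S)>\sum_{a\in\delta^+(S)}h_a(\tau_1)\ge0$. Thus $b(S)\ge\tau_1$, and $S$ is deficient because allowances are nonincreasing.

From then on, $t$ is always routable. By induction, at the start of round $i$ we have $t_a\ge h_a(\tau_i)$ for every arc, with equality outside $R$. Throughout round $i$ we have $t_a\ge h_a(\tau_{i+1})$ for every arc.

Suppose that arc $a$ stops above $h_a(\tau_{i+1})$ in round $i$. Then $b(S_a)=t(\delta^+(S_a))\ge t_a>0$, so $b(S_a)$ is a level. If $b(S_a)>\tau_i$, then $b(S_a)\ge\tau_{i+1}$ and
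$$\sum_{a'\in\delta^+(S_a)}h_{a'}(b(S_a))\le\sum_{a'\in\delta^+(S_a)}h_{a'}(\tau_{i+1})<t(\delta^+(S_a))=b(S_a).$$
So $S_a$ is deficient. If instead $b(S_a)\le\tau_i$, then $t_a\le h_a(\tau_i)\le h_a(b(S_a))$, and $t_a$ never changes again. This proves (a).

Slacks never increase and never become negative, so each $S_a$ is still tight at the end. After round $N$, the vector $t$ vanishes outside $R$. Take a flow $z\le t$. For each $a\in R$,
$$z(\delta^+(S_a))-z(\delta^-(S_a))=b(S_a)=t(\delta^+(S_a)).$$
This forces $z=t$ on $\delta^+(S_a)$ and $z=0$ on $\delta^-(S_a)$. In particular $z_a=t_a$ for every $a\in R$. Hence $z=t$, which proves (b).

Since $z$ is positive on $R$, no arc of $R$ enters any $S_a$. A flow $y$ supported in $R$ therefore satisfies $y_a\le y(\delta^+(S_a))=b(S_a)$, and $P$ is bounded. If the support of $y\in P$ contains an undirected cycle, a small amount can be pushed around that cycle in either direction, so $y$ is not a vertex. This proves (c). ∎

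*Proof of Theorem 2.* Take the values $b(S)$ of the supply sides as levels, and let $h_a(\tau)=\min\{B,\tau/f_a(\tau)\}$. By (3) and $b(S)\le B$, no side is deficient. So FREEZE reaches step 4.

Since $t\in P$, we can write $t=\mathbb EY$ for a random vertex $Y$ of $P$. This $Y$ is radial and vanishes outside $R$. For $a\in R$, put $\beta=b(S_a)$. Lemma 3 gives $Y_a\le\beta$ and $0<t_a\le\beta/f_a(\beta)$, so $f_a(\beta)$ is finite. Because $f_a(\tau)/\tau$ is nondecreasing,
$$\mathbb Ef_a(Y_a)\le\frac{f_a(\beta)}\beta\,\mathbb EY_a=\frac{f_a(\beta)}\beta\,t_a\le1.\qquad∎$$

## 8. Complexity and approximation guarantee

In this section $p=2$. The finite data are rational and scaled so that $b$ and $C$ are integral. The permitted overload $\alpha\ge1$ is rational or infinite. Condition (3) suggests a linear program in which $w_e$ is a budget for $y_e^2$:
$$\Lambda=\min\Big\{\sum_eC_ew_e:\ \ 0\le w_e\le B^2,\ \sum_{e\in\delta(S):\ \alpha u_e\ge b(S)}w_e\ge b(S)^2\ \text{ for all supply sides }S\Big\}.\tag{4}$$

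**Theorem 4** *(Polynomial-time reconfiguration):* Whenever (4) is feasible, a deterministic polynomial-time algorithm finds a radial flow $y$ with $\operatorname{ov}(y)\le\alpha$ and $L_2(y)\le\Lambda$. Moreover, (4) is feasible in each of the following cases, with the stated bound.

(a) If $\alpha\ge k$ and $x$ is any flow with $\operatorname{ov}(x)\le1$, then $\Lambda\le\rho_2(k,\alpha)L_2(x)$.

(b) If $\alpha\ge\kappa$ and Assumption 1 holds, then $\Lambda\le\rho_2(\kappa,\alpha)\,\mathrm{OPT}$.

In particular, every $\alpha\ge2\kappa$ gives loss at most $\kappa\cdot\mathrm{OPT}$. Without capacities, the algorithm is a $\kappa$-approximation.

*Proof.* *Bounds on $\Lambda$.* Suppose that $\operatorname{ov}(x)\le1$ and that $x$ uses at most $q\le\alpha$ edges of each bond. For a supply side $S$, apply Lemma 1 to the positive numbers $x_a/b(S)$ with $a\in\delta^+(S)$. An arc with $x_a/b(S)\ge1/\alpha$ has $\alpha u_a\ge b(S)$. Hence $w_e=\min\{B^2,\rho_2(q,\alpha)x_e^2\}$ is feasible for (4). We may take $q=k$ for any flow and $q=\kappa$ for a radial flow. This proves (a) and (b).

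*Rounding one vector.* Given a rational $w\ge0$, run FREEZE with levels $1,2,\dots,B$. For both arcs $a$ of an edge $e$, let $h_a(\tau)=w_e/\tau$ if $\tau\le\alpha u_e$, and let $h_a(\tau)=0$ otherwise. A side is deficient exactly when $w$ violates its constraint in (4).

If FREEZE reaches step 4, compute a vertex $y$ of $P$ that minimizes $\sum_{a\in R}C_ab(S_a)y_a$. By Lemma 3,
$$L_2(y)\le\sum_{a\in R}C_ab(S_a)y_a\le\sum_{a\in R}C_ab(S_a)t_a\le\sum_eC_ew_e.$$
Also $y_a\le b(S_a)\le\alpha u_a$ for $a\in R$, because $h_a(b(S_a))>0$. So we obtain either a violated constraint or a radial flow with overload at most $\alpha$ and loss at most $\sum_eC_ew_e$.

*Running time of FREEZE.* Call a round *quiet* if every unfrozen arc reaches its target. Rounds $i,\dots,j$ are all quiet exactly when the vector equal to $t_a$ on $R$ and to $h_a(\tau_{j+1})$ elsewhere is routable. This condition is monotone in $j$, so binary search skips each run of quiet rounds.

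Every other round freezes an arc or ends the algorithm, so there are $O(m)$ such rounds. In total, $O(m^2+m\log B)$ maximum-flow computations suffice. Each entry of $t$ lies in $[0,\max_ew_e]$ and is an integer combination of $1$ and the numbers $w_e/\tau$ for $O(m)$ levels $\tau$. All numbers therefore have polynomial length.

*Finding $w$.* We use the ellipsoid method in the following form [15, Theorem 6.4.1]. Given a separation oracle for a rational polyhedron and a bound on the encoding length of its inequalities, it finds a point of the polyhedron or certifies emptiness in oracle-polynomial time.

For a target $\lambda$, apply it to the set $W_\lambda$ of solutions of (4) with objective value at most $\lambda$. At each query point, check the box constraints and the objective bound, and then run the rounding above. If the rounding produces a flow, stop. Otherwise it supplies a separating inequality. If the method outputs a point of $W_\lambda$, round that point. We thus obtain either a radial flow with overload at most $\alpha$ and loss at most $\lambda$, or a proof that $\Lambda>\lambda$.

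Now bisect over the multiples of $1/m!$ between $-1/m!$ and $B^2\sum_eC_e$. This yields a value $\lambda$ and a radial flow $y$ with $L_2(y)\le\lambda<\Lambda+1/m!$. The constraint matrix of (4) has entries in $\{0,1\}$ and its right-hand sides are integers, so $\Lambda$ has denominator at most $m!$. Radial flows are integral, so $L_2(y)$ is an integer. Hence $L_2(y)\le\Lambda$. ∎

Guarantee (a) does not need the ellipsoid method. Given $x$, round $w_e=\rho_2(q,\alpha)x_e^2$ for $q=1,2,\dots$, and stop at the first success. By Lemma 1, this occurs for some $q\le k$.

## 9. Reconfiguration by a random walk

Suppose that all $C_e>0$, and consider the walk that leaves a node along edge $e$ with probability proportional to $1/C_e$. This walk motivates the deterministic weights of [1]. If it is actually run, Wilson's algorithm [16] turns it into a random spanning tree $T$ whose probability is proportional to $\prod_{e\in T}1/C_e$. Let $y^T$ be the unique flow supported in $T$.

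**Theorem 5** *(Optimality without knowledge of the loads):* For every $p\ge2$, every supply vector $b$ and every flow $x$ for $b$,
$$\mathbb E\,L_p(y^T)\le k^{p-1}L_p(x).$$

The proof is given in Appendix A. By Theorem 3(b), with the zero costs made slightly positive, no method has a smaller constant on any graph. The law of $T$ depends on neither $b$ nor $p$. Hence, for any finite sequence of load profiles, one fixed tree has total loss within a factor $k^{p-1}$ of meshed operation.

The restriction $p\ge2$ is necessary. On a cycle with unit costs, any random spanning tree omits some edge with probability at least $1/n$. A unit demand across that edge has expected loss at least $2-2/n$, against a meshed loss of at most $1$. For $p<2$ and large $n$, this exceeds $k^{p-1}=2^{p-1}$.

## 10. Demonstration Example

Take a ring of $r\ge3$ lines and add a two-line bypass to each line, so that $n=2r$ and $m=3r$. The network has no articulation node, so the decomposition of [1] leaves it whole. The ratios of [3] and [4] are $r+2$ and $2r-1$.

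A bond cuts either one triangle or two, and contains two edges of each. So $k=4$ for every $r$. Theorem 3 gives the following exact worst-case loss factors, for any number of sources.

| Overload $\alpha$ | $<4$ | $4$ | $5$ | $6$ | $7$ | $\ge8$ |
|---|---|---|---|---|---|---|
| $p=2$ | not always attainable | $16$ | $25/4$ | $9/2$ | $49/12$ | $4$ |
| $p=3$ | not always attainable | $64$ | $500/27$ | $16$ | $16$ | $16$ |

## 11. Conclusions

We showed that convex line budgets that can be met on every two-node condensation can be met on the whole network. Consequently, the worst-case price of radiality of any network equals that of its largest bond taken alone, for every loss exponent and every permitted overload. For quadratic loss the corresponding configurations can be found in polynomial time, with asymptotically optimal guarantees unless P = NP.

Two questions remain open. Theorem 1 uses large numbers, and we do not know whether its sharp constants persist for polynomially bounded data. Our model also omits voltage and pressure limits, which couple the lines along a path and are not covered by Theorem 2.

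## Appendix A. Proofs

*Proof of Theorem 5.* For an edge set $F$, let $\pi(F)=\prod_{e\in F}1/C_e$. Let $Z$ be the sum of $\pi(T)$ over all spanning trees. Fix a node $o$. Below, $F$ ranges over the spanning forests with two components, and $S_F$ is the node set of the component that avoids $o$. Each $S_F$ is a side.

Deleting an edge $e$ from a spanning tree $T$ gives such a forest $F$, with $y^T_e=|b(S_F)|$ and $C_e\pi(T)=\pi(F)$. Each $F$ arises in exactly $|\delta(S_F)|\le k$ ways. Therefore
$$Z\,\mathbb E L_p(y^T)\le k\sum_F\pi(F)\,|b(S_F)|^p.\tag{5}$$

Let $\mathcal L$ be the Laplacian with conductances $1/C_e$, with the row and column of $o$ removed. The all-minors matrix-tree theorem [17] gives
$$Z\,(\mathcal L^{-1})_{vv'}=\sum_{F:\ v,v'\in S_F}\pi(F).$$
Orient the edges, and let $\xi$ be any real edge vector, with net outflows $\beta_v$ at the nodes $v\ne o$. Thomson's principle states that $\beta^\top\mathcal L^{-1}\beta\le\sum_eC_e\xi_e^2$. Hence
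$$\sum_F\pi(F)\,|\beta(S_F)|^2\le Z\sum_eC_e|\xi_e|^2.\tag{6}$$
By taking real and imaginary parts, (6) also holds for complex $\xi$. For $p=2$, inequalities (5) and (6) finish the proof.

Now let $p>2$ and $\theta=2/p$. Hirschman's lemma [18] provides probability measures $\mu_0,\mu_1$ on $\mathbb R$, depending only on $\theta$, such that
$$\log|g(\theta)|\le(1-\theta)\int\log|g(\mathrm is)|\,d\mu_0(s)+\theta\int\log|g(1+\mathrm is)|\,d\mu_1(s)$$
for every entire function $g$ that is bounded on the strip $0\le\operatorname{Re}\zeta\le1$. Apply it to
$$g_F(\zeta)=\sum_{a\in\delta^+(S_F)}x_a^{p\zeta/2}-\sum_{a\in\delta^-(S_F)}x_a^{p\zeta/2},$$
where both sums run over arcs with $x_a>0$. We have $g_F(\theta)=b(S_F)$ and $|g_F(\mathrm is)|\le k$. Multiplying the inequality by $p$, exponentiating and using Jensen's inequality gives
$$|b(S_F)|^p\le k^{p-2}\int|g_F(1+\mathrm is)|^2\,d\mu_1(s).\tag{7}$$

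Fix $s$, and orient the used edges along $x$. Put $\xi_e=x_e^{p(1+\mathrm is)/2}$ on these edges and $\xi_e=0$ on the others. The net outflow of $\xi$ from $S_F$ is $g_F(1+\mathrm is)$, and $|\xi_e|^2=x_e^p$. So (6) gives
$$\sum_F\pi(F)\,|g_F(1+\mathrm is)|^2\le Z\,L_p(x).$$
Integrating against $\mu_1$ and using (7), we obtain $\sum_F\pi(F)|b(S_F)|^p\le k^{p-2}Z\,L_p(x)$. Substituting this into (5) completes the proof. ∎
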